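# MEMORYLESS CONDITIONAL SUBGRADIENT METHODS FOR QUASI-CONVEX OPTIMIZATION: A SHARP LOWER BOUND WITH SIX FREE VARIABLES AND A SPEED-UP IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional subgradient method of Hu, Yu, Li and Yang seeks to avert zig-zagging by correcting the search direction with information available at the current iterate. We study how much such corrections can achieve. We allow the step to be any function, possibly with fresh randomness, of the current unit quasi-subgradient, the objective values and the iteration number. Any normal vector may be subtracted before projecting. Assume the Hölder condition of order $p$, and let the selection of quasi-subgradients be arbitrary at each iteration. If the constraint set contains a six-dimensional affine subspace, we prove that every such method has worst-case error at least of order $N^{-p/2}$ after $N$ iterations. This matches the rate of the conditional subgradient method, although the dimension stays fixed. The statement fails in the unconstrained plane, where we construct a method of this type with error $O((N^{-1}\log N)^p)$. It also fails if the normal vector may enter the step nonlinearly: on a circular cylinder, logarithmically many iterations then suffice.

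2020 *Mathematics Subject Classification.* Primary 90C26, 90C60; Secondary 65K05, 44A12.

*Key words and phrases.* Conditional subgradient method; quasi-convex optimization; zig-zagging; lower complexity bound; Radon transform.

## 1. Introduction

This paper concerns subgradient methods for the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in X,\end{array}\tag{1.1}$$

with a continuous quasi-convex objective $f:\mathbb R^n\to\mathbb R$ and a closed convex set $X$. The solution set $X^*$ is assumed nonempty, and $f_*$ is the optimal value.

Kiwiel [9] and Konnov [10] analyzed the projected subgradient method for (1.1), in which one moves along a unit normal to a sublevel set. The iterates of this method tend to zig-zag. Following the work of Larsson et al. [11] on convex problems, Hu, Yu, Li and Yang [8] proposed as a remedy the conditional subgradient method

$$x_{k+1}:=P_X\big(x_k-v_k(g_k+\mu_k)\big).\tag{1.2}$$

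Here $g_k$ is any unit quasi-subgradient, and $\mu_k$ is a unit normal to $X$ at $x_k$, or zero if $x_k\in\operatorname{int}X$.

Suppose that $f$ satisfies the Hölder condition of order $p$ with modulus $L$, and that $\operatorname{dist}(x_0,X^*)\le R$. By the basic inequality of [8], method (1.2) reaches accuracy $L\delta^p$ in $O(\kappa^2)$ iterations, where $\kappa:=R/\delta$; see also [7]. The uncorrected method has the same order. One may therefore ask whether a better correction of the direction, still made without recalling earlier subgradients, can lower this order.

The known lower bounds do not settle this question in a fixed dimension. The bound $\Omega(\kappa^2)$ of Nemirovski and Yudin [15] needs $n$ to be of order $\kappa^2$, and cutting-plane methods take only $O(n\log\kappa)$ iterations. The closest results concern algorithms with a limited number of bits of memory, a subject raised by Woodworth and Srebro [18] and developed in [12, 14], among others. For convex feasibility, Blanchard [1] proved that nearly linear memory forces $\kappa^{2-o(1)}$ queries as $n\to\infty$ with $\kappa\le\exp(n^{o(1)})$. The high-accuracy lower bound of Yu and Blanchard [19] for linear memory is polylogarithmic in $\kappa$ when $n$ is fixed. So is the upper bound of [2], which assumes an oracle that is consistent over time.

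The next example shows that a lower bound is easy for one given rule, and why it does not carry over to other rules.

**Example 1.1.** Let $X=\mathbb R^2$, $f(x)=\min\{\|x\|,\delta\}$ and $\|x_0\|=R$. When $\|x_k\|>\delta$, the two unit vectors $g$ with $\langle g,x_k\rangle=\delta$ are quasi-subgradients. With either of them, (1.2) gives

$$\|x_{k+1}\|^2=\|x_k\|^2-2v_k\delta+v_k^2\ge\|x_k\|^2-\delta^2 .$$

Hence about $\kappa^2$ iterations are needed, whatever the stepsizes. However, if the selection always favors the same side, then turning $g_k$ through a right angle gives a direction that points almost straight at the solution. A hard selection must thus be fitted to the rule, which may be nonlinear, discontinuous and different at every iteration.

We consider all methods of the form

$$x_{k+1}:=P_X\big(x_k+\Phi_k(f(x_0),\dots,f(x_k),g_k)-\nu_k\big),\qquad \nu_k\in N_X(x_k),\tag{1.3}$$

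where the maps $\Phi_k$ are arbitrary and may be drawn independently at random. No limit is placed on arithmetic precision. As in [1, 8], the selection of $g_k$ may depend on $k$.

Our main result (Theorem 3.4) states that if $X$ contains a six-dimensional affine subspace, then every method (1.3) needs $\Omega(\kappa^2)$ iterations in the worst case, with an absolute constant. The hypothesis holds when six variables are unconstrained, and for every polyhedron defined by at most $n-6$ linear constraints. On such sets, (1.2) is optimal in this class up to a constant factor, both for approximate minimization and for finite convergence. For an affine subspace of dimension $m\in\{3,4,5\}$ we obtain $\Omega(\kappa^{(m-2)/2})$. To our knowledge, no lower bound of order $\kappa^2$ was known for this class in any fixed dimension.

The proof follows the averages of a value function over flat discs. A disc that avoids the solution can be translated rigidly by one step of the method. The remaining discs are controlled by the smoothing property of the Radon transform. We borrow this property from the study of Besicovitch sets by Marstrand [13], Falconer [4] and Oberlin and Stein [16], and its spherical form from Strichartz [17].

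Our second contribution consists of two constructions that mark the limits of this result. For $X=\mathbb R^2$, a deterministic method of the form (1.3) needs only $O(\kappa\log\kappa)$ iterations (Theorem 4.4). So some hypothesis on the dimension is necessary. When $X$ is a circular cylinder, a step that depends jointly on $(g_k,\mu_k)$ achieves $O(n\log\kappa)$ iterations (Theorem 4.5). So it also matters that the normal vector enters (1.2) and (1.3) additively.

Section 2 fixes the notation and proves the smoothing estimate. The lower bound is established in Section 3, and the two faster methods are given in Section 4.

## 2. Notations and preliminary results

We write $\mathbf B(x,r)$ for a closed Euclidean ball, $\mathbf S$ for the unit sphere, and $dg$ for the uniform probability measure on $\mathbf S$. The projection onto $X$ is $P_X$, and

$$N_X(x):=\{\nu:\langle\nu,y-x\rangle\le0\ \ \forall y\in X\}$$

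is the normal cone. The norm $\|\cdot\|_\infty$ is the essential supremum with respect to Lebesgue measure. The letters $C$ and $c_0$ denote positive absolute constants, whose values may change from line to line.

The following two notions are those used in [8].

**Definition 2.1.** The quasi-subdifferential of $f$ at $x$ is

$$\partial^*f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

**Definition 2.2.** Let $p,L>0$. The Hölder condition of order $p$ with modulus $L$ is the inequality $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ for all $x\in\mathbb R^n$.

Our standing assumption is the following.

- The function $f$ is continuous and quasi-convex, and the Hölder condition of order $p$ with modulus $L$ holds.

The first lemma is a form of [10, Proposition 2.1].

**Lemma 2.3.** *Let $x\in X$, $x^*\in X^*$, $\delta>0$ and $g\in\partial^*f(x)\cap\mathbf S$. Suppose either that $f(x)>f_*+L\delta^p$, or that $\mathbf B(x^*,\delta)\subseteq X^*$ and $x\notin X^*$. Then $\langle g,x-x^*\rangle\ge\delta$.*

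*Proof.* In both cases $f(x^*+\delta g)<f(x)$, so Definition 2.1 applies with $y=x^*+\delta g$. □

For the rest of this section we work in $\mathbb R^m$ with $3\le m\le6$. Fix a smooth radial function $w\ge0$, supported in $\mathbf B(0,1)$, whose integral over each hyperplane through the origin is $1$. For a bounded Borel function $U$ and $g\in\mathbf S$, define the disc average

$$A_gU(c):=\int_{g^\perp}U(c+y)\,w(y)\,dy\qquad(c\in\mathbb R^m).$$

For $0<h\le1$, set

$$D_hU(g):=\operatorname*{ess\,sup}_{\|c\|\le3,\ |\langle c,g\rangle|\le h}\big|A_gU(c+hg)-2A_gU(c)+A_gU(c-hg)\big|.$$

The next lemma shows that these second differences are small on average over $g$, even if $U$ is discontinuous.

**Lemma 2.4.** *Let $3\le m\le 6$, and let $U$ be a Borel function on $\mathbb R^m$ with $|U|\le1$. Then*

$$\int_{\mathbf S}D_hU(g)\,dg\le Ch^{(m-2)/2}\qquad\text{for }0<h\le1.$$

*Proof.* Only the values of $U$ on $\mathbf B(0,5)$ are involved, so we set $U=0$ elsewhere. Let $U_\epsilon$ be standard mollifications of $U$, with $\epsilon\to0$ along a sequence. Since $A_g$ commutes with convolution, $A_gU_\epsilon\to A_gU$ almost everywhere for each $g$. Hence $D_hU(g)\le\liminf D_hU_\epsilon(g)$. By Fatou's lemma, we may assume that $U$ is smooth and supported in $\mathbf B(0,6)$.

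*Case 1: $3\le m\le5$.* The Fourier transform of $A_gU$ is

$$\widehat U(\xi)\,\omega\big(\|\xi-\langle\xi,g\rangle g\|\big),$$

where $\omega$ is the radial profile of the Fourier transform of $w|_{g^\perp}$. As $\omega$ decreases rapidly,

$$\int_{\mathbf S}\big|\omega(\|\xi-\langle\xi,g\rangle g\|)\big|\,dg\le C\int_0^{\pi/2}|\omega(\|\xi\|\sin\theta)|\sin^{m-2}\theta\,d\theta\le C\|\xi\|^{1-m}.$$

The multiplier of the second difference has modulus at most $\min\{4,h^2\|\xi\|^2\}$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\begin{aligned}\int_{\mathbf S}D_hU(g)\,dg&\le C\int_{\mathbb R^m}|\widehat U(\xi)|\min\{1,h^2\|\xi\|^2\}\,\|\xi\|^{1-m}\,d\xi\\&\le C\|U\|_{L^2}\Big(\int_0^\infty\min\{1,h^4s^4\}\,s^{1-m}\,ds\Big)^{1/2}.\end{aligned}$$

The last integral converges because $2<m<6$, and by scaling it is a constant times $h^{m-2}$.

*Case 2: $m=6$.* Let $F$ be a smooth complex function supported in $\mathbf B(0,6)$ with $|F|\le1$. Let $\mathcal RF(g,t)$ be its integral over the hyperplane $\{x:\langle x,g\rangle=t\}$. We first prove that

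$$\|\partial_t^i\mathcal RF(\cdot,t)\|_{L^2(\mathbf S)}\le C\qquad\text{for }i=0,1,2\text{ and almost every }t.\tag{2.1}$$

Let $Y$ be a real spherical harmonic of degree $\ell$. The Funk–Hecke formula [5, Section 3.4] states that, for continuous $\psi$ and $u\in\mathbf S$,

$$\int_{\mathbf S}\psi(\langle u,g\rangle)Y(g)\,dg=Y(u)\int_{-1}^1\psi(\tau)\lambda_\ell(\tau)\,d\tau,\qquad\lambda_\ell(\tau):=\beta\,(1-\tau^2)^{3/2}\frac{C^{(2)}_\ell(\tau)}{C^{(2)}_\ell(1)}.$$

Here $\beta=8/(3\pi)$, and the Gegenbauer polynomial $C_\ell^{(2)}$ satisfies

$$C^{(2)}_\ell(\cos\theta)=\frac{(\ell+3)\sin(\ell+1)\theta-(\ell+1)\sin(\ell+3)\theta}{4\sin^3\theta},\qquad C_\ell^{(2)}(1)=\binom{\ell+3}{3}.$$

Differentiation with respect to $\tau=\cos\theta$ yields

$$\lambda_\ell'(\tau)=-\frac{3\beta\sin(\ell+2)\theta}{\ell+2},\qquad\lambda_\ell''(\tau)=\frac{3\beta\cos(\ell+2)\theta}{\sin\theta}.$$

Both $\lambda_\ell$ and $\lambda'_\ell$ vanish at $\pm1$, so their extensions by zero are absolutely continuous. Moreover,

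$$|\lambda_\ell^{(i)}(\tau)|\le C(1-\tau^2)^{-1/2}\qquad(i=0,1,2),$$

uniformly in $\ell$.

Put $F_s(u):=F(su)$ for $u\in\mathbf S$. Integrate $\mathcal RF(g,t)Y(g)$ against a test function of $t$, apply the Funk–Hecke formula, and pass to polar coordinates. This proves the case $i=0$ of the identity

$$\big\langle\partial_t^i\mathcal RF(\cdot,t),Y\big\rangle_{L^2(\mathbf S)}=\int_{|t|}^6s^{4-i}\lambda_\ell^{(i)}(t/s)\,\langle F_s,Y\rangle_{L^2(\mathbf S)}\,ds\qquad\text{for almost every }t.$$

The cases $i=1,2$ follow by taking weak derivatives. Now let $Y$ run through an orthonormal basis. Parseval's identity and Minkowski's inequality bound the left side of (2.1) by

$$C\int_{|t|}^6s^{4-i}\Big(1-\frac{t^2}{s^2}\Big)^{-1/2}ds\le C\int_{|t|}^6\frac{s\,ds}{\sqrt{s^2-t^2}}\le C.$$

This proves (2.1).

Next, expand $w$ on $[-10,10]^6$ in a Fourier series $\sum_ja_je^{\mathrm i\langle\xi_j,\cdot\rangle}$. Its coefficients decrease rapidly. With $F_j:=Ue^{\mathrm i\langle\xi_j,\cdot\rangle}$, we have

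$$A_gU(c)=\sum_ja_je^{-\mathrm i\langle\xi_j,c\rangle}\,\mathcal RF_j(g,\langle c,g\rangle)\qquad\text{for }\|c\|\le4.$$

Let $\|c\|\le3$ and $|\tau|\le h$. By termwise differentiation, the second derivative of $\tau\mapsto A_gU(c+\tau g)$ has modulus at most $H(g,\langle c,g\rangle+\tau)$, where

$$H(g,t):=\sum_j|a_j|(1+\|\xi_j\|)^2\sum_{i=0}^2|\partial_t^i\mathcal RF_j(g,t)|.$$

Consequently,

$$D_hU(g)\le h\int_{-2h}^{2h}H(g,t)\,dt.$$

By (2.1), $\int_{\mathbf S}H(g,t)\,dg\le C$ for almost every $t$. Integration over $g$ gives the required bound $Ch^2$. □

## 3. Memoryless conditional subgradient methods and lower bounds

In this section we state the class of methods formally and bound its complexity from below.

**Algorithm 3.1.** Fix $x_0\in X$ and maps $\Phi_k:\mathbb R^{k+1}\times\mathbf S\to\mathbb R^n$, which are deterministic or are drawn independently at random. At iteration $k$, receive a vector $g_k\in\partial^*f(x_k)\cap\mathbf S$, choose $\nu_k\in N_X(x_k)$, and set

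$$x_{k+1}:=P_X\big(x_k+\Phi_k(f(x_0),\dots,f(x_k),g_k)-\nu_k\big).$$

The maps $\Phi_k$ may be designed with knowledge of $X$, $x_0$, $f_*$, $L$, $p$, $R$ and the target accuracy. The normal vectors $\nu_k$ may have any length and may depend on the whole past.

**Remark 3.2.** Taking $\Phi_k=-v_kg_k$ and $\nu_k=v_k\mu_k$ recovers (1.2) with the constant, diminishing and dynamic stepsize rules of [8]. The class also contains the following modifications of the direction, with any such stepsizes:

(a) projection of $-g_k$ onto the tangent cone of $X$;

(b) multiplication by prescribed matrices that vary with $k$;

(c) sign steps, greedy coordinate steps, and steepest descent in any prescribed norm;

(d) random sparsification, quantization or perturbation.

It does not contain methods that combine $g_k$ with earlier subgradients, such as deflection [3] or space dilation.

The following basic inequality compares the disc averages of two functions that are linked by one iteration.

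**Lemma 3.3.** *Let $3\le m\le6$ and $0<\delta\le\frac14$. Let $G$ be a finite $\frac\delta4$-net of the unit sphere of $\mathbb R^m$, and let $\varphi(g')$, $g'\in G$, be random vectors in $\mathbb R^m$. Suppose that Borel functions $U,U':\mathbb R^m\to[0,1]$ satisfy*

$$U(y)\le\mathbb E\,U'(y+\varphi(g'))\qquad\text{whenever }g'\in G\text{ and }\langle g',y\rangle\ge\delta.\tag{3.1}$$

*Then, for every $g\in\mathbf S$,*

$$\|A_gU\|_\infty\le\|A_gU'\|_\infty+\tfrac12D_{4\delta}U(g).\tag{3.2}$$

*Proof.* Fix $g$. Call a point $c$ *outer* if $\|c\|>3$ or $|\langle c,g\rangle|\ge2\delta$. We claim that for each outer $c$, a single $g'\in G$ satisfies $\langle g',y\rangle\ge\delta$ for all $y$ in the disc $c+(g^\perp\cap\mathbf B(0,1))$.

If $\|c\|>3$, take $g'$ within $\delta/4$ of $c/\|c\|$. Then

$$\langle g',y\rangle\ge(1-\delta/4)\|c\|-1\ge\delta.$$

Otherwise the disc lies in $\mathbf B(0,4)$, and we take $g'$ within $\delta/4$ of $\operatorname{sign}(\langle c,g\rangle)\,g$. Then $\langle g',y\rangle\ge2\delta-\delta$. This proves the claim.

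Integrating (3.1) over the disc, we find for every outer $c$ that

$$A_gU(c)\le\max_{g'\in G}\mathbb E\,A_gU'(c+\varphi(g')).$$

By Fubini's theorem and the finiteness of $G$, the right side is at most $\|A_gU'\|_\infty$ for almost every $c$.

If $c$ is not outer, then both points $c\pm4\delta g$ are outer. For almost every such $c$, it follows that

$$\begin{aligned}A_gU(c)&\le\tfrac12\big(A_gU(c+4\delta g)+A_gU(c-4\delta g)\big)+\tfrac12D_{4\delta}U(g)\\&\le\|A_gU'\|_\infty+\tfrac12D_{4\delta}U(g).\end{aligned}$$

Hence (3.2) holds. □

We can now prove the main theorem. The case $\sigma=0$ concerns objective values, and the case $\sigma>0$ concerns finite convergence.

**Theorem 3.4.** *Let $m\in\{3,4,5,6\}$, and suppose that $X$ contains an affine subspace of dimension $m$. Fix an instance of Algorithm 3.1, an integer $N\ge1$, numbers $L,p,R,r>0$, and $\sigma\ge0$ with $\mathbf B(x_0,\sigma)\subseteq X$. Then there is $z\in X$ with $\|x_0-z\|\le R$ such that the function*

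$$f(x):=L\min\{\operatorname{dist}(x,\mathbf B(z,\sigma)),\,r\}^p\tag{3.3}$$

*has the following properties.*

(i) *It satisfies the standing assumption, with $f_*=0$ and $X^*=\mathbf B(z,\sigma)$.*

(ii) *There is a selection of $g_k\in\partial^*f(x_k)\cap\mathbf S$, depending only on $k$ and $x_k$, for which*

$$f(x_k)=f_*+Lr^p\qquad\text{for all }k=0,\dots,N-1$$

*with probability at least $1-CN\left(\frac{\sigma+r}{R}\right)^{(m-2)/2}$.*

*Proof.* After rescaling, we may assume that $R=2$. Put $\delta:=\sigma+r$. We may also assume that $\delta\le\frac14$, since otherwise the probability bound is vacuous for large $C$.

Let $V$ be the linear space parallel to the given affine subspace, and identify it with $\mathbb R^m$. As $X$ is closed and convex, $X+V=X$. Therefore

$$P_VP_X=P_V\qquad\text{and}\qquad N_X(x)\subseteq V^\perp\quad\text{for all }x\in X.\tag{3.4}$$

We shall take $z\in x_0+V$. Then $\mathbf B(z,\sigma)\subseteq X$, and (i) follows at once from (3.3).

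Suppose that $g\in V$ is a unit vector with $\langle g,P_V(x-z)\rangle\ge\delta$. Then $f(x)=Lr^p$, and the strict sublevel set at $x$ is the open ball of radius $\delta$ about $z$. Hence $g\in\partial^*f(x)$.

Let $G$ be a finite $\frac\delta4$-net of the unit sphere of $V$, and put

$$\varphi_k(g):=P_V\Phi_k(Lr^p,\dots,Lr^p,g)\qquad(g\in G).$$

Define Borel functions $U_k:V\to[0,1]$ by $U_N:=0$ and

$$U_k(y):=\min\big\{\mathbb E\,U_{k+1}(y+\varphi_k(g)):g\in G,\ \langle g,y\rangle\ge\delta\big\},\tag{3.5}$$

where the minimum of the empty set is $1$. These functions do not depend on $z$.

Lemma 3.3 applies to each pair $(U_k,U_{k+1})$. Summing (3.2) over $k$ gives

$$\|A_gU_0\|_\infty\le\frac12\sum_{k=0}^{N-1}D_{4\delta}U_k(g)\qquad\text{for every unit }g\in V.$$

By Lemma 2.4, the right side is at most $CN\delta^{(m-2)/2}$ for some $g$. For $\|c\|\le1$, the number $A_gU_0(c)$ is an average of values of $U_0$ on $\mathbf B(0,2)$. Hence there is $y_0\in V$ with

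$$\|y_0\|\le2\qquad\text{and}\qquad U_0(y_0)\le CN\delta^{(m-2)/2}.\tag{3.6}$$

Set $z:=x_0-y_0$ and $y_k:=P_V(x_k-z)$. At iteration $k$, select as $g_k$ the first minimizer in (3.5) at $y=y_k$, in a fixed ordering of $G$. If no $g\in G$ satisfies $\langle g,y_k\rangle\ge\delta$, say that the selection *fails*, and return any unit quasi-subgradient.

Before the first failure, $g_k$ is a quasi-subgradient and $f(x_k)=Lr^p$. By (3.4), we also have

$$y_{k+1}=y_k+\varphi_k(g_k),$$

whatever $\nu_k$ is. The maps $\Phi_k$ are independent, so backward induction in (3.5) shows that the probability of a failure at some $k<N$ equals $U_0(y_0)$. Assertion (ii) now follows from (3.6). □

For $m=6$, the theorem matches the guarantees of the conditional subgradient method.

**Corollary 3.5.** *Suppose that $X$ contains a six-dimensional affine subspace, and let $x_0\in X$. The following assertions hold for objectives satisfying the standing assumption.*

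(i) *If $\operatorname{dist}(x_0,X^*)\le R$, then (1.2) with $v_k=R/(2\sqrt N)$ gives*

$$\min_{k<N}f(x_k)-f_*\le L\big(2R/\sqrt N\big)^p.$$

*For every instance of Algorithm 3.1, some such objective and some selection give*

$$\min_{k<N}f(x_k)-f_*\ge L\big(c_0R/\sqrt N\big)^p$$

*with probability at least $\frac12$.*

(ii) *Let $\sigma>0$ and $\mathbf B(x_0,\sigma)\subseteq X$. If $\mathbf B(x^*,\sigma)\subseteq X^*$ and $\|x_0-x^*\|\le R$, then (1.2) with $v_k=\sigma/4$ reaches $X^*$ within $4R^2/\sigma^2$ iterations. For every instance of Algorithm 3.1, some such objective and some selection keep the first $\lfloor c_0R^2/\sigma^2\rfloor$ iterates outside $X^*$ with probability at least $\frac12$.*

*Proof.* Since $\langle\mu_k,x_k-x^*\rangle\ge0$ and $\|g_k+\mu_k\|\le2$, method (1.2) satisfies the estimate from [8],

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2v_k\langle g_k,x_k-x^*\rangle+4v_k^2.$$

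Summing it and using Lemma 2.3 gives both upper bounds. For the lower bounds, apply Theorem 3.4 with $m=6$. Take $\sigma=0$ and $r=c_0R/\sqrt N$ in (i), and $r=\sigma$ in (ii). □

**Remark 3.6.** (i) A quasi-subgradient is an $\epsilon$-quasi-subgradient for every $\epsilon>0$. The lower bounds therefore apply to the conditional $\epsilon$-subgradient method of [8] as well. They also apply to the search for a point of an unknown ball with a separation oracle.

(ii) For (1.2) itself, the tolerance $L(2v)^p$ obtained in [8, Theorem 3.3] for a constant stepsize $v$ cannot be reduced. Let $0<\theta<\pi/2$, and take

$$X=\{(s,t):|t|\le s\tan\theta\},\qquad f(s,t)=L\max\{0,\ s\sin\theta+|t|\cos\theta\}^p.$$

At the points $v(\cos^2\theta/\sin\theta,\pm\cos\theta)$, we have $g=(\sin\theta,\pm\cos\theta)$ and $\mu=(-\sin\theta,\pm\cos\theta)$. The method alternates between these two points. Its error is $L(2v\cos^2\theta)^p$, which tends to $L(2v)^p$ as $\theta\to0$.

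## 4. Two faster memoryless methods and convergence analysis

We first show that the order $\kappa^2$ can be beaten in the plane. The construction imitates a cutting-plane method, although it cannot record which localization set is current. We fix a finite list of possible sets in advance and assign each of them its own region of the plane. The regions are then processed one at a time, in such a way that work on one region does not disturb those still waiting.

Normalize $\delta=1$, let $R\ge2$, and put $Q:=[0,3R]^2$. We write $|K|$ for the area of $K$. A compact convex set is *admissible* if it contains a disc of radius $\frac14$ and some translate of it lies in $Q$.

A *frame* is a parallelogram

$$\Pi=\{(\xi,\eta):0\le\xi\le a,\ |\eta-s\xi|\le5b\},$$

where $a$ and $b$ are integer powers of $2$ with $\frac14\le b\le a\le6R$, and $s\in[0,1]$ is a multiple of $b/a$. Divide each frame into $J\times J$ congruent parallelograms, called cells. The absolute constant $J$ is fixed below.

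A *shape* is a set

$$T=Q\cap\operatorname{conv}(\text{a union of cells of }\Pi)\qquad\text{with }|T|\ge|\Pi|/40,$$

or the image of such a set under a signed permutation of the coordinates. We attach one frame to each shape and write $b(T)$ for its parameter $b$. There are $a/b+1$ choices of $s$, so

$$\sum_Tb(T)\le8\cdot2^{J^2}\sum_{a,b}(a+b)\le C\,2^{J^2}R\log R.\tag{4.1}$$

The first lemma rounds an admissible set to a shape with little gain in area.

**Lemma 4.1.** *Every admissible set $K$ has a translate contained in a shape $T$ with $|T|\le(1+320/J)|K|$.*

*Proof.* After a signed permutation and a translation, the bounding box of $K$ is $[0,a_0]\times[0,a_1]$ with $a_1\le a_0\le3R$, and $K$ contains points $(0,l)$ and $(a_0,l')$ with $l\le l'$. Put

$$b_0:=|K|/a_0\le a_0,\qquad s_0:=(l'-l)/a_0\in[0,1].$$

The set $K$ contains a vertical segment of length $\frac12$. The convex hull of this segment and the two points has area at least $a_0/4$, so $b_0\ge\frac14$.

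Any triangle in $K$ has area at most $|K|$. Hence $|\eta-l-s_0\xi|\le2b_0$ for all $(\xi,\eta)\in K$. Applying this at a point with $\eta=0$ gives $l\le2b_0$. Thus $|\eta-s_0\xi|\le4b_0$ on $K$.

Round $a_0$ and $b_0$ up to powers of two $a$ and $b$, and round $s_0$ down to a multiple $s$ of $b/a$. The resulting frame $\Pi$ contains $K$, and $|\Pi|=10ab\le40|K|$.

Let $T$ be the shape formed from the cells that meet $K$. In affine coordinates in which $\Pi$ is the unit square,

$$K\subseteq T\subseteq K+[-1/J,1/J]^2.$$

In the original coordinates this gives $|T|\le|K|+8|\Pi|/J\le(1+320/J)|K|$. □

The second lemma breaks a shape into convex sets of smaller area.

**Lemma 4.2.** *There is an absolute constant $\gamma>0$ such that every shape $T$ has a unit vector $d$ and a compact subset $O$ with the following properties. The constants $\gamma$ and $C$ do not depend on $J$.*

(i) *$T$ lies in a strip parallel to $d$ of width at most $Cb(T)$.*

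(ii) *$|T\cap H|\le(1-\gamma)|T|$ for every closed half-plane $H$ whose boundary meets $O$.*

(iii) *The closed convex hull $T^\circ$ of $T\setminus(O+\mathbb R_+d)$ satisfies $|T^\circ|\le(1-\gamma)|T|$.*

*Proof.* Undo the signed permutation and use the affine coordinates $\big(\xi/a,\ \frac12+(\eta-s\xi)/(10b)\big)$. Then $T\subseteq[0,1]^2$ has area at least $1/40$ and perimeter at most $4$. The inradius of a planar convex body is at least its area divided by its perimeter. So $T$ contains a disc $\mathbf B(o,\rho)$ with $\rho:=1/160$.

Put $O:=\mathbf B(o,\rho/2)$ and $o':=o-(1/\rho,0)$. Let $u$ be a point of $T$ farthest from $o'$. Let $d$ be the direction of $u-o$, normalized in the original coordinates.

(i) Since $\|u-o'\|\ge1/\rho+\rho$, we have

$$(u_1-o_1+1/\rho)^2\ge(1/\rho+\rho)^2-1\ge(1/\rho+\rho/2)^2.$$

Thus $u_1-o_1\ge\rho/2$, and the slope of $u-o$ is at most $2/\rho$ in absolute value. The lines in this direction that meet the unit square cross the vertical axis in an interval of length at most $1+2/\rho$. In the original coordinates, that interval has length at most $10b(1+2/\rho)$.

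(ii) The half-plane $H$ misses an open half-disc of radius $\rho/2$ contained in $T$. This half-disc has area $\pi\rho^2/8\ge(\pi\rho^2/8)|T|$.

(iii) The set $O+\mathbb R_+d$ contains $\mathbf B(u,\rho/2)$. For $x\in T$, the inequality $\|x-o'\|\le\|u-o'\|$ reads

$$\|x-u\|^2\le2\langle u-x,u-o'\rangle.$$

Hence $\langle u-x,u-o'\rangle\ge\rho^2/8$ on $T^\circ$. As $\|u-o'\|\le2/\rho$, every point of $T^\circ$ is at distance at least $\rho^3/16$ from $u$. So $T^\circ$ misses the subset $u+t(T-u)$ of $T$, where $t:=\rho^3/32$.

Assertions (ii) and (iii) therefore hold with $\gamma:=t^2$. □

Fix $J$ so that $(1-\gamma)(1+320/J)<1$. List the shapes as $T_1,\dots,T_I$ in order of nondecreasing area, and let $d_i$, $O_i$ and $T_i^\circ$ be given by Lemma 4.2. Each shape lies in $\mathbf B(0,5R)$. Define

$$\Lambda_0:=0,\qquad\Lambda_i:=10R(\Lambda_{i-1}+10R),\qquad c_i:=\Lambda_id_i.$$

The region assigned to $T_i$ is $c_i+T_i$.

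Let $K\subseteq T_i$ be a compact convex set with $|K|\le(1-\gamma)|T_i|$. If $K$ is admissible, Lemma 4.1 provides a vector $\tau_i(K)$ such that

$$c_i+K+\tau_i(K)\subseteq c_j+T_j\qquad\text{for some }j<i.\tag{4.2}$$

Otherwise we put $\tau_i(K):=0$.

For $Z=O_i$ and for $Z=T_i$, we choose a finite set $P_i(Z)\subseteq Z$ as follows. Cover $Z$ by at most $Cb(T_i)$ closed strips of width $\frac14$ parallel to $d_i$. In each strip that meets $Z$, pick a point of $Z$ minimizing $\langle\cdot,d_i\rangle$ there. Then

$$Z+\mathbb R_+d_i\subseteq P_i(Z)+\mathbb R_+d_i+\mathbf B(0,\tfrac14).\tag{4.3}$$

**Algorithm 4.3.** By Lemma 4.1, choose $q_0$ such that $\mathbf B(q_0,R+\frac14)\subseteq c_j+T_j$ for some $j$, and put $t_0:=0$.

The iterations $k=1,\dots,N$ are grouped into phases $i=I,I-1,\dots,1$. Phase $i$ consists of two sweeps. The first has one iteration for each $u\in P_i(O_i)$, and the second has one for each $u\in P_i(T_i)$. At such an iteration, put $q_k:=c_i+u$, and call $g_k$ *active* if $\langle g_k,d_i\rangle\ge1/(10R)$. Define

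$$t_k:=\begin{cases}\tau_i\big(\{x\in T_i:\langle g_k,x-u\rangle\ge0\}\big),&\text{if }g_k\text{ is active in the first sweep},\\ \tau_i(T_i^\circ),&\text{if }g_k\text{ is active in the second sweep},\\ 0,&\text{otherwise}.\end{cases}$$

For $0\le k\le N$, with $q_{N+1}:=q_N$, update

$$x_{k+1}:=x_k+q_k-q_{k+1}+t_k.$$

The points $q_k$ are fixed in advance, so each step depends only on $k$ and $g_k$. Algorithm 4.3 is therefore a deterministic instance of Algorithm 3.1.

**Theorem 4.4.** *Let $X=\mathbb R^2$ and $\kappa=R/\delta\ge2$, and suppose that $\|x_0-x^*\|\le R$ for some $x^*\in X^*$. Run Algorithm 4.3 with $\delta$ as the unit of length. Then $N\le C\kappa\log\kappa$ and, for every selection of quasi-subgradients,*

$$\min_{k\le N}f(x_k)\le f_*+L\delta^p.$$

*If moreover $\mathbf B(x^*,\delta)\subseteq X^*$, then $x_k\in X^*$ for some $k\le N$.*

*Proof.* Take $\delta=1$. The bound on $N$ follows from (4.1). Suppose that one of the two conclusions fails, and put $y_k:=x_k+q_k-x^*$. By the update rule and Lemma 2.3,

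$$y_{k+1}=y_k+t_k\qquad\text{and}\qquad\langle g_k,y_k-q_k\rangle\ge1\qquad\text{for }0\le k\le N.\tag{4.4}$$

Say that $y$ *is in slot* $j$ if $\mathbf B(y,\frac14)\subseteq c_j+T_j$. By the choice of $q_0$, the point $y_1=y_0$ is in some slot. We claim that a point in a slot $j\le i$ at the start of phase $i$ is in a slot $j<i$ at the end of that phase.

*Case 1: $y_k$ is in a slot $j<i$.* If $g_k$ were active, then

$$\langle g_k,y_k-c_i-u\rangle\le\|y_k\|+\|u\|-\frac{\Lambda_i}{10R}\le\Lambda_{i-1}+10R-\frac{\Lambda_i}{10R}=0,$$

contrary to (4.4). So once the point is in a lower slot, it does not move again during phase $i$.

*Case 2: the phase starts at a point $y$ in slot $i$.* Put $\Delta:=\mathbf B(y-c_i,\frac14)\subseteq T_i$. We first show that a sweep over $P_i(Z)$ that starts at $y$ contains an active iteration whenever $\Delta$ meets $Z+\mathbb R_+d_i$.

Suppose that it contains none, so that the point stays at $y$. By (4.3), some $u\in P_i(Z)$ satisfies

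$$y-c_i-u=sd_i+e,\qquad s\ge0,\quad\|e\|\le\tfrac12.$$

Here $s\le\operatorname{diam}T_i+\frac12\le5R$. At the iteration belonging to $u$, (4.4) gives $s\langle g_k,d_i\rangle\ge\frac12$. So $g_k$ is active, which is a contradiction.

Now suppose that the first sweep contains an active iteration, and consider the earliest one. By (4.4),

$$\Delta\subseteq\{x\in T_i:\langle g_k,x-u\rangle\ge0\}.$$

The set on the right is therefore admissible. By Lemma 4.2(ii) and (4.2), the step moves the point to a lower slot.

If the first sweep has no active iteration, then $\Delta$ misses $O_i+\mathbb R_+d_i$. Hence $\Delta\subseteq T_i^\circ$, and $T_i^\circ$ is admissible. The second sweep contains an active iteration, because $\Delta\subseteq T_i$. By Lemma 4.2(iii) and (4.2), the earliest one moves the point to a lower slot.

In either event Case 1 applies afterwards, which proves the claim. After phase $1$, the point would be in a slot $j<1$. No such slot exists, and the theorem follows. □

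We turn to the role of the normal vector. On a curved boundary, a unit normal can take infinitely many values, so a rule that reads it can use it as a memory. For $n\ge8$, the constraint set in the next theorem also satisfies the hypothesis of Corollary 3.5.

**Theorem 4.5.** *Let $n\ge2$, let $\pi$ be the orthogonal projection of $\mathbb R^n$ onto its first two coordinates, and let $X=\{x:\|\pi x\|\le1\}$. Fix $x_0\in X$ and $R\ge2\delta>0$. There are deterministic maps $\Psi_k$ such that the method*

$$x_{k+1}:=P_X\big(x_k+\Psi_k(g_k,\mu_k)\big),$$

*with $g_k$ and $\mu_k$ as in (1.2), attains $f(x_k)\le f_*+L\delta^p$ for some $k\le Cn\log(R/\delta)$. This holds for every selection of quasi-subgradients whenever $\operatorname{dist}(x_0,X^*)\le R$.*

*Proof.* We encode the classical center of gravity method (see [15]). Let $G$ be a finite $\frac{\delta}{8R}$-net of $\mathbf S$, and consider words $h$ over $G$ of length at most $M:=\lceil3n\log(8R/\delta)\rceil$.

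Put $K_\emptyset:=X\cap\mathbf B(x_0,R)$. Whenever $K_h$ has nonempty interior, choose $q_h\in\operatorname{int}K_h$ within $\delta/4$ of its centroid, and define

$$K_{hg}:=\{y\in K_h:\langle g,q_h-y\rangle\ge\delta/2\}\qquad(g\in G).$$

There are finitely many words, so we may arrange that the points $\pi q_h$ are distinct.

Grünbaum's inequality [6] states that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Hence $\operatorname{vol}K_{hg}\le(1-1/e)\operatorname{vol}K_h$.

Start at the empty word. Repeatedly query $q_h$ and append to $h$ a point of $G$ nearest to the returned quasi-subgradient. Let $x^*\in X^*\cap K_\emptyset$. As long as $f(q_h)>f_*+L\delta^p$, Lemma 2.3 shows that the appended letter $g$ satisfies $\langle g,q_h-x^*\rangle\ge3\delta/4$. By induction, the current set then contains

$$x^*+\frac{\delta}{8R}(K_\emptyset-x^*).$$

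Since $(1-1/e)^M<(\delta/8R)^n$, one of the first $M$ queries has the required accuracy.

It remains to produce these queries by a rule of the stated form. Choose vectors $a(g)$, $g\in G$, of norm greater than $2$ in the range of $\pi$, such that the vectors $\pi q_h+a(g)$ are pairwise nonparallel. A generic choice works, because each determinant that must not vanish is a nonzero polynomial in the coordinates of the $a(g)$.

The first step moves $x_0$ to $q_\emptyset$. At an odd iteration the method stands at some $q_h$ and adds $a(g)$, where $g\in G$ is the rounding of $g_k$. The projection lands on the boundary of $X$, at a point whose unit normal is the direction of $\pi q_h+a(g)$. This normal determines $(h,g)$, and hence both the current point and $q_{hg}$. The following even iteration adds their difference and arrives at $q_{hg}$. Each query thus costs two iterations. □

**Remark 4.6.** (i) Theorems 4.4 and 4.5 are existence results and are not meant for computation. The first method makes very long excursions, and the second needs the normal vector to high precision.

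(ii) For $X=\mathbb R^n$, the optimal number of iterations of Algorithm 3.1 is $O(\kappa\log\kappa)$ when $n=2$, and $\Theta(\kappa^2)$ when $n\ge6$. For $n=3,4,5$, it lies between constant multiples of $\kappa^{(n-2)/2}$ and $\kappa^2$. We have not determined the exact order for $2\le n\le5$.

(iii) The objective (3.3) is constant outside a small ball, and the proof uses the freedom, allowed in [8], to select any quasi-subgradient at each iteration. Theorem 3.4 makes no assertion about convex objectives with exact subgradients, selections that depend on the point alone, or bounded constraint sets.
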